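# The Regular Bregman Divergences for Which Averaged Projections Always Converge to a Global Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract:** An averaging projective procedure projects a probability function into several compact convex sets and pools the results. Adamčík proved that its iterates converge to a global minimizer of the total divergence when the Bregman divergence is differentiable and jointly convex. We replace joint convexity by a necessary and sufficient condition. We work with generators whose Hessian is positive definite and locally Lipschitz, which include all those in his theorems, and we treat both the direct procedure and, when it is well defined, the conjugated one. The iterates converge to a global minimizer for all sets, weights and starting points if and only if the divergence satisfies a scaled tangent inequality. The error in the total divergence after $k$ steps is then $o(1/k)$. The condition is strictly weaker than joint convexity. Without it, convergence itself can fail: with at least seven outcomes, the direct procedure for a power divergence always converges if and only if the exponent lies in $[1,2]$.

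**Keywords:** Bregman divergence; information geometry; pooling operator; alternating minimization; probabilistic merging; multi-expert reasoning

## 1. Background

### 1.1. Introduction

Suppose that the knowledge of $n$ experts is represented by convex sets of probability functions, which need not intersect. A chairman proposes a probability function, each expert projects it into his or her own set, and the pooled projections become the next proposal. Two questions arise:

- Do the proposals converge?
- Does the limit minimize the total divergence between the proposal and the experts?

Theorems 16 and 17 of Adamčík [1], together with his Theorems 9 and 11, answer both positively for differentiable Bregman divergences that are jointly convex. They build on the alternating minimization of Csiszár and Tusnády [2] and on the Kullback–Leibler case due to Matúš [3]. Joint convexity is described in [1] as an *ad hoc* restriction. It is also assumed in the related work of Byrne and Censor [4] and of Bauschke, Combettes and Noll [5].

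Two other approaches are known. Léger and Aubin-Frankowski [6] obtain an $O(1/k)$ rate for the values under a five-point property, which they derive from the convexity of the particular objective at hand. Methods based on the Kurdyka–Łojasiewicz inequality [7] give convergence to a critical point without convexity, but require an additional property of the problem, such as definability of the sets. Neither approach determines the divergences for which the procedure succeeds on all convex sets.

In this paper we determine them among the *regular* divergences, those whose generator has a positive definite, locally Lipschitz Hessian. The conjugated procedure is always assumed to be well defined. Our main result, Theorem 3, shows that the iterates always converge to a global minimizer exactly when the divergence has the *scaled tangent property* of Section 2.1. The same property decides when the fixed points form a probabilistic merging operator (Theorem 1). For generators of class $C^3$, it has a pointwise form (Theorem 2).

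Section 4 gives non-convex divergences with this property, for each procedure and in every dimension. In the opposite direction, Theorem 4 constructs two experts whose proposals spiral towards a circle. With at least seven outcomes, this happens for the Itakura–Saito divergence, among others.

### 1.2. Regular Divergences

Fix $J\ge2$. Let $\mathbb D^J$ be the set of $v\in\mathbb R^J$ with positive coordinates summing to one, and let $T=\{x\in\mathbb R^J:\sum_jx_j=0\}$. Gradients and Hessians are taken along $T$. As in [1], closed subsets of $\mathbb D^J$ are understood to be compact. The letter $C$ denotes positive constants that may change from line to line.

A strictly convex differentiable function $f:\mathbb D^J\to\mathbb R$ generates the Bregman divergence
$$D_f(w\|v)=f(w)-f(v)-\nabla f(v)\cdot(w-v).$$
We call $D_f$ *convex* if it is jointly convex. We call it *regular* if $f$ is of class $C^2$ and its Hessian $G(v):T\to T$ is positive definite and locally Lipschitz in $v$.

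The next lemma shows that regularity covers the setting of the convergence theorems of [1]. Its argument is related to the description of joint convexity by Bauschke and Borwein [8].

**Lemma 1.** *Every convex differentiable Bregman divergence is regular.*

**Proof.** A differentiable convex function is of class $C^1$ ([9], Corollary 25.5.1). Since
$$D_f(w\|v)-D_f(w'\|v)=f(w)-f(w')-\nabla f(v)\cdot(w-w'),$$
the gradient of $f$ is of class $C^1$. The function
$$f(x)+f(y)-2f\big(\tfrac{x+y}2\big)=\min_v\big[D_f(x\|v)+D_f(y\|v)\big]$$
is convex in $(x,y)$. The nonnegativity of its Hessian says that the continuous function $q(x,\eta)=G(x)\eta\cdot\eta$ is midpoint convex on $\mathbb D^J\times T$. Hence $q$ is convex, and $G$ is locally Lipschitz.

Suppose that $q(x,\eta)=0$ with $\eta\ne0$. Every $y\in\mathbb D^J$ can be written as $\lambda x+(1-\lambda)z$ with $z\in\mathbb D^J$ and $0<\lambda<1$. Then
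$$q(y,\eta)\le\lambda q(x,\eta/\lambda)+(1-\lambda)q(z,0)=0.$$
Thus $f$ is affine in the direction $\eta$, contrary to strict convexity. □

From now on, $D_f$ is regular.

### 1.3. Projections and Pooling

We treat the two procedures of [1] together by means of a cost $c(v,w)$. Its gradients in the first and second arguments are denoted by $\nabla_1c$ and $\nabla_2c$.

| Case | $c(v,w)$ | $\nabla_1c(v,w)$ | $\nabla_2c(v,w)$ |
|---|---|---|---|
| direct | $D_f(w\Vert v)$ | $G(v)(v-w)$ | $\nabla f(w)-\nabla f(v)$ |
| conjugated | $D_f(v\Vert w)$ | $\nabla f(v)-\nabla f(w)$ | $G(w)(w-v)$ |

On each compact convex subset of $\mathbb D^J$, regularity gives $\mu,C>0$ such that
$$c(v,w)\ge\mu|v-w|^2,\qquad \nabla_1c(v,w)\cdot(v-w)\ge\mu|v-w|^2,\qquad|\nabla_1c(v,w)|\le C|v-w|,\tag{1}$$
$$\big|\nabla_1c(v,w)-\big(\nabla f(v)-\nabla f(w)\big)\big|\le C|v-w|^2.\tag{2}$$

For a closed convex nonempty set $W\subseteq\mathbb D^J$, put
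$$\pi_W(v)=\arg\min_{w\in W}c(v,w),\qquad\varphi_W(v)=c(v,\pi_W(v)).$$
A *college* consists of closed convex nonempty sets $W_1,\dots,W_n\subseteq\mathbb D^J$, where $n\ge1$, and positive weights $a_1,\dots,a_n$ summing to one. Its *total divergence* and its *averaging projective procedure* are
$$\Phi(v)=\sum_ia_i\varphi_{W_i}(v),\qquad F(v)=\arg\min_{u\in\mathbb D^J}\sum_ia_ic\big(u,\pi_{W_i}(v)\big).$$
We write $\Theta$ for the set of fixed points of $F$.

In the direct case, $F$ is always well defined, and $F(v)=\sum_ia_i\pi_{W_i}(v)$.

In the conjugated case, we assume that the procedure is well defined for all colleges. That is, the projections are unique and the pooling minimum is attained in $\mathbb D^J$. In [1], uniqueness is ensured by strict convexity in the second argument, and attainment is presupposed. The procedure then satisfies $\nabla f(F(v))=\sum_ia_i\nabla f(\pi_{W_i}(v))$.

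Either case is fixed throughout Sections 1.3, 2 and 3.1. The following two lemmas collect standard facts.

**Lemma 2.** *A point $w\in W$ equals $\pi_W(v)$ if and only if*
$$\nabla_2c(v,w)\cdot(x-w)\ge0\tag{3}$$
*for all $x\in W$. The map $\pi_W$ is continuous, and $\varphi_W$ is of class $C^1$ with $\nabla\varphi_W(v)=\nabla_1c(v,\pi_W(v))$.*

**Proof.** Condition (3) is clearly necessary. Suppose that it holds for some $x$ with $c(v,x)<c(v,w)$. Then $w\ne v$, so $\nabla_2c(v,w)\ne0$. After moving $x$ slightly in $\mathbb D^J$, we may assume that (3) is strict. Along $[w,x]$, the function $c(v,\cdot)$ first increases and later returns to its initial value, for the first time at some $x'$. Both $w$ and $x'$ are projections of $v$ into $[w,x']$, which contradicts uniqueness.

Continuity of $\pi_W$ follows from compactness and uniqueness. The gradient formula follows because $\varphi_W(u)-\varphi_W(v)$ lies between $c(u,\pi_W(u))-c(v,\pi_W(u))$ and $c(u,\pi_W(v))-c(v,\pi_W(v))$. □

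**Lemma 3.** *For every college,*
$$\nabla\Phi(v)=\nabla_1c(v,F(v)),\qquad\Phi(F(v))\le\Phi(v)-c(v,F(v)).\tag{4}$$
*The range of $F$ lies in a compact subset of $\mathbb D^J$, and $\Phi$ attains its minimum. The set $\Theta$ is nonempty and compact, and it is the set of critical points of $\Phi$.*

**Proof.** Put $w_i=\pi_{W_i}(v)$. Expanding the divergences gives the parallelogram identity ([1], Theorems 2 and 6): for all $u$,
$$\sum_ia_ic(u,w_i)=\sum_ia_ic(F(v),w_i)+c(u,F(v)).$$
Differentiating and evaluating at $u=v$ gives (4).

The pooled point depends continuously on $(w_1,\dots,w_n)$. In the conjugated case, this is because $\nabla f$ is injective and a local diffeomorphism. Hence $F$ is continuous and takes its values in a compact set. By (4), the minimum of $\Phi$ on that set is global. By (1) and (4), $\nabla\Phi(v)=0$ exactly when $F(v)=v$. □

## 2. Fixed Points

### 2.1. The Scaled Tangent Property

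The following property is the central notion of this paper.

**(STP) Scaled Tangent Property.** For all $u,v\in\mathbb D^J$ there is $\tau=\tau(u,v)\ge0$ such that
$$c(u,x)\ge c(v,w)+\tau\,\nabla_1c(v,w)\cdot(u-v)\tag{5}$$
for all $w,x\in\mathbb D^J$ satisfying (3).

A convex divergence satisfies (STP) with $\tau=1$, by the first-order convexity inequality. The property relaxes convexity in two ways: only pairs satisfying (3) are tested, and the slope may be rescaled.

The separation argument in the next proof is the one by which Martínez-Legaz [10] characterized finite families of functions that are invex, in the sense of Hanson [11], with respect to a common vector field. Such a field can in general point anywhere. Here we show that it must point along $u-v$, and this is what later yields convergence.

**Theorem 1** (Characterization Theorem for Fixed Points)**.** *Let $D_f$ be regular. The following are equivalent:*

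1. *(STP) holds.*
2. *For every college, $\Theta$ is the set of global minimizers of $\Phi$.*
3. *For every college, $\Theta$ is convex.*

**Proof.** Assume (STP). Apply (5) with $w=\pi_{W_i}(v)$ and $x=\pi_{W_i}(u)$, and sum with the weights $a_i$. By Lemma 2,
$$\Phi(u)\ge\Phi(v)+\tau(u,v)\,\nabla\Phi(v)\cdot(u-v).\tag{6}$$
Thus every critical point is a global minimizer, which is Statement 2. If a point $v$ between two minimizers $u_0,u_1$ were not a minimizer, then (6) would give $\nabla\Phi(v)\cdot(u_i-v)<0$ for both $i$. This is impossible, so Statement 3 holds as well.

Assume Statement 3. The segment from any fixed point to a global minimizer consists of critical points, so $\Phi$ is constant on it. This gives Statement 2.

Finally, assume Statement 2 and fix $u,v$. If $u=v$, then (5) follows from Lemma 2 applied to $[w,x]$. Let $u\ne v$, and let $\mathcal C\subseteq T\times\mathbb R$ be the convex hull of the points
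$$\big(\nabla_1c(v,w),\;c(u,x)-c(v,w)\big),\qquad (w,x)\text{ satisfying (3)}.$$

We claim that $(0,t)\in\mathcal C$ implies $t\ge0$. Write $(0,t)$ as a convex combination, with positive weights $a_i$, of points arising from pairs $(w_i,x_i)$. Consider the college with these weights and with $W_i=[w_i,x_i]$. By Lemma 2, $\pi_{W_i}(v)=w_i$ and $\nabla\Phi(v)=0$. Hence $v$ is a global minimizer, and
$$t=\sum_ia_ic(u,x_i)-\Phi(v)\ge\Phi(u)-\Phi(v)\ge0.$$

The choice $x=w$ always satisfies (3), and the values $\nabla_1c(v,w)$ cover a neighborhood of zero in $T$. Therefore the convex function $p\mapsto\inf\{t:(p,t)\in\mathcal C\}$ is less than $+\infty$ near zero, and it is finite and nonnegative at zero. A convex function that is finite at an interior point of its domain has a subgradient there ([9], Theorems 7.2 and 23.4). We obtain $b\in T$ such that
$$c(u,x)-c(v,w)\ge b\cdot\nabla_1c(v,w)\quad\text{whenever (3) holds}.\tag{7}$$

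It remains to find the direction of $b$. Take any $z\in T$ with $z\cdot(u-v)>0$, and put $w=v+\varepsilon G(v)^{-1}z$ and $x=u$. In both cases,
$$\nabla_2c(v,w)=\varepsilon z+o(\varepsilon),\qquad\nabla_1c(v,w)=-\varepsilon z+o(\varepsilon).$$
So (3) holds for small $\varepsilon>0$. Since $c(u,u)=0$, Inequality (7) gives $0\ge-\varepsilon\,b\cdot z+o(\varepsilon)$, and hence $b\cdot z\ge0$. This holds on the whole open half-space $z\cdot(u-v)>0$, so $b=\tau(u-v)$ for some $\tau\ge0$. Now (7) is (5). □

In the terminology of [1], Statement 3 says that the fixed points define a probabilistic merging operator. This operator then satisfies the consistency principle: if $\bigcap_iW_i\ne\emptyset$, then $\Phi$ vanishes exactly on the intersection, so $\Theta=\bigcap_iW_i$. For regular divergences and these two procedures, this answers the question that closes Section 2.3 of [1].

### 2.2. A Differential Criterion

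For $f$ of class $C^3$ and $\eta,\zeta\in T$, write
$$Q_{v,w}(\eta,\zeta)=\frac{d^2}{dt^2}\,c(v+t\eta,w+t\zeta)\Big|_{t=0}.$$
Convexity of $D_f$ means that $Q\ge0$ everywhere. The next criterion tests $Q$ only under an orthogonality constraint, which is reminiscent of the condition of Ma, Trudinger and Wang in optimal transport [12].

**Theorem 2.** *Let $D_f$ be regular and $f$ of class $C^3$. Then (STP) holds if and only if, for all $v\in\mathbb D^J$ and $\eta\in T$, there is $s=s(v,\eta)\in\mathbb R$ such that*
$$Q_{v,w}(\eta,\zeta)+s\,\nabla_1c(v,w)\cdot\eta\ge0\tag{8}$$
*for all $w\in\mathbb D^J$ and $\zeta\in T$ with $\nabla_2c(v,w)\cdot\zeta=0$.*

**Proof.** Assume (STP). For $\eta=0$, Inequality (8) follows from Lemma 2. For $\eta\ne0$ and small $t>0$, put $s_t=2(1-\tau(v+t\eta,v))/t$. Expanding (5) with $u=v+t\eta$ and $x=w+t\zeta$ gives
$$Q_{v,w}(\eta,\zeta)+s_t\nabla_1c(v,w)\cdot\eta\ge o(1).$$
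Take $\zeta=0$ and $w=v\pm r\eta$ for a small $r>0$. By (1), the coefficient of $s_t$ takes both signs, so $s_t$ is bounded as $t\searrow0$. Any cluster point of $s_t$ satisfies (8).

Conversely, assume (8). We verify Statement 2 of Theorem 1. Let $v$ be a critical point of $\Phi$, let $u\ne v$, and put $\eta=u-v$ and $v_t=v+t\eta$. Replacing each $W_i$ by $[\pi_{W_i}(v),\pi_{W_i}(u)]$ changes none of $\Phi(v)$, $\nabla\Phi(v)$ and $\Phi(u)$. We may therefore assume that the sets are segments. Testing (8) with $\zeta=0$ and $w=v_t\pm r\eta$ shows that $|s(v_t,\eta)|\le M$ on $[0,1]$ for some $M$.

For any one of these segments $W$, we claim that $\chi(t)=\varphi_W(v_t)$ has a Lipschitz derivative and that
$$\chi''(t)+s(v_t,\eta)\chi'(t)\ge0\quad\text{almost everywhere}.\tag{9}$$
For a singleton, this is (8) with $\zeta=0$. Otherwise, write $W=[w,w+\zeta_0]$ and $\psi(t,\lambda)=c(v_t,w+\lambda\zeta_0)$. Let $\lambda(t)\in[0,1]$ be the minimizer of $\psi(t,\cdot)$, which is continuous in $t$.

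Wherever $\psi_\lambda=0$, we have $\psi_{\lambda\lambda}>0$. Indeed, apply (8) to the pair of directions $(\zeta_0,\xi\zeta_0)$ with $\xi\in\mathbb R$. This gives a nonnegative polynomial in $\xi$ with quadratic coefficient $\psi_{\lambda\lambda}$. Its linear coefficient is $-2G\zeta_0\cdot\zeta_0\ne0$, where $G$ is evaluated at one of the two arguments of $c$.

Consequently, near a time at which $\psi_\lambda(t,\lambda(t))=0$, the function $\lambda(t)$ is the truncation to $[0,1]$ of a $C^1$ solution of $\psi_\lambda=0$. Near any other time it is constant. So $\lambda$ is Lipschitz, and so is $\chi'(t)=\psi_t(t,\lambda(t))$.

Let $\lambda$ be differentiable at $t\in(0,1)$. Then $\chi''=\psi_{tt}+\psi_{t\lambda}\lambda'$. If $\lambda(t)\in\{0,1\}$, then $\lambda'=0$ and $\chi''=Q(\eta,0)$. Otherwise, $\psi_\lambda=0$ and $\psi_{t\lambda}+\psi_{\lambda\lambda}\lambda'=0$, so $\chi''=Q(\eta,\lambda'\zeta_0)$. In both situations, (8) gives (9).

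Summing (9), we find that $X(t)=\Phi(v_t)$ satisfies $X''\ge-M|X'|$ almost everywhere, and $X'(0)=0$. By Grönwall's inequality, $X'$ cannot pass from zero to negative values. Hence $\Phi(u)\ge\Phi(v)$. □

## 3. Convergence

### 3.1. Iterative Processes

We can now prove the main theorem. By Lemma 1, it contains Theorems 16 and 17 of [1]. Their proofs use a four-point property derived from joint convexity. We use instead a quasi-Fejér argument, of the kind applied to quasiconvex gradient descent by Kiwiel and Murty [13]. The improvement from $O(1/k)$ to $o(1/k)$ through convergence of the iterates follows an idea of Güler [14].

**Theorem 3** (Characterization Theorem for Convergence)**.** *Let $D_f$ be regular. Consider the direct procedure, or the conjugated procedure if it is well defined. The following are equivalent:*

1. *For every college and every $v^{[0]}\in\mathbb D^J$, the sequence $v^{[k+1]}=F(v^{[k]})$ converges to a global minimizer of $\Phi$.*
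2. *(STP) holds.*

*When they hold, every such sequence satisfies $\Phi(v^{[k]})-\min\Phi=o(1/k)$.*

**Proof.** Under Statement 1, starting at a fixed point shows that it is a global minimizer. Theorem 1 then gives (STP).

Assume (STP), and write $\Delta_k=|v^{[k+1]}-v^{[k]}|$. By Lemma 3, the sequence lies in a compact convex set $K\subseteq\mathbb D^J$. By (1) and (4),
$$\Phi(v^{[k]})-\Phi(v^{[k+1]})\ge\mu\Delta_k^2,\qquad|\nabla\Phi(v^{[k]})|\le C\Delta_k.\tag{10}$$
Thus $\sum_k\Delta_k^2<\infty$, and every cluster point is critical. Fix a cluster point $u$. By Theorem 1, it is a global minimizer.

For every $k$, we have
$$\nabla\Phi(v^{[k]})\cdot(u-v^{[k]})\le0.\tag{11}$$
If $v^{[k]}$ is a minimizer, the gradient vanishes. Otherwise, (11) follows from (6).

Now use the three-point identity
$$D_f(u\|v^{[k+1]})=D_f(u\|v^{[k]})+D_f(v^{[k]}\|v^{[k+1]})+\big(\nabla f(v^{[k]})-\nabla f(v^{[k+1]})\big)\cdot(u-v^{[k]}).$$
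The second term on the right is at most $C\Delta_k^2$. By (2) and (4), the difference of gradients equals $\nabla\Phi(v^{[k]})+O(\Delta_k^2)$. Hence (11) gives
$$D_f(u\|v^{[k+1]})\le D_f(u\|v^{[k]})+C\Delta_k^2.$$
The errors are summable, and $D_f(u\|v^{[k]})$ tends to zero along a subsequence. Therefore it tends to zero, and $v^{[k]}\to u$.

For the rate, we first bound $\tau(u,v)$ for $v\in K\setminus\{u\}$. Choose $r>0$ so small that the closed $r$-neighborhood of $K$, taken along $T$, lies in $\mathbb D^J$. Apply (5) with
$$x=w=v-r\frac{u-v}{|u-v|}.$$
Using (1) on this neighborhood, we get
$$\tau(u,v)\,\mu r|u-v|\le c(u,w)-c(v,w)\le C|u-v|.$$
So $\tau(u,v)$ is bounded independently of $v$.

Put $E_k=\Phi(v^{[k]})-\Phi(u)$. We may assume that all $E_k$ are positive. By (6) and (10), $E_k\le C\Delta_k|v^{[k]}-u|$, and so
$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{\mu\Delta_k^2}{E_k^2}\ge\frac{\mu}{C^2|v^{[k]}-u|^2}\longrightarrow\infty.$$
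It follows that $kE_k\to0$. □

### 3.2. A Spiralling Process

One might expect that, when (STP) fails, the iterates still converge, although perhaps to a fixed point that is not optimal. This is false even for analytic generators and two experts.

Spirals are a familiar source of non-convergence. See [15] for descent methods, [16] for alternating projections into non-convex sets, and [17] for mirror descent with a specially constructed generator. In the next theorem the generator is given, and the spiral has to be produced by convex sets.

**Theorem 4.** *Let $J\ge7$ and $f(v)=\sum_jh(v_j)$, where $h\in C^3(0,1)$ and $h''>0$. Suppose that $1/h''$ is not concave on $(0,\frac16)$. Then there are two closed convex nonempty sets $W_1,W_2\subseteq\mathbb D^J$ and a starting point such that the iterates of the direct procedure, with equal weights, have a nondegenerate circle as their set of cluster points.*

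**Proof.** Let $\sigma$ exchange the coordinates in each of the pairs $(1,2)$, $(3,4)$ and $(5,6)$. Put
$$S=\tfrac12(I+\sigma),\qquad g(w)=f(w)-f(Sw).$$
Since $f\circ\sigma=f$, the gradient of $f$ at a $\sigma$-invariant point is $\sigma$-invariant. In particular, $\nabla g(w)=\nabla f(w)-\nabla f(Sw)$.

*Step 1: a plane on which $g$ is concave.* Write $\kappa=1/h''$. Choose distinct $\alpha,\beta\in(0,\frac16)$ such that
$$\bar\kappa:=\frac{\kappa(\alpha)+\kappa(\beta)}2>\kappa\Big(\frac{\alpha+\beta}2\Big).$$
Since $3(\alpha+\beta)<1$ and $J\ge7$, there is a point $w^*=(\alpha,\beta,\alpha,\beta,\alpha,\beta,\dots)$ in $\mathbb D^J$. Let $E\subseteq T$ be the plane of vectors
$$\big(b_1\kappa(\alpha),b_1\kappa(\beta),b_2\kappa(\alpha),b_2\kappa(\beta),b_3\kappa(\alpha),b_3\kappa(\beta),0,\dots,0\big),\qquad b_1+b_2+b_3=0.$$
The first derivative of $g$ at $w^*$ vanishes on $E$. Its second derivative along such a vector is
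$$2\bar\kappa\Big(1-\frac{\bar\kappa}{\kappa(\frac{\alpha+\beta}2)}\Big)(b_1^2+b_2^2+b_3^2),$$
so it is negative definite on $E$. The restriction of $S$ to $E$ is a similarity.

The vector $z=(1,-1,0,\dots,0)$ satisfies $Sz=0$ and $\nabla g(w^*)\cdot z=h'(\alpha)-h'(\beta)\ne0$. The implicit function theorem gives a $C^1$ function $\ell$ near $(0,0)\in E\times\mathbb R$, with $\ell(0,0)=0$ and $\nabla_y\ell(0,0)=0$, such that
$$w(y,t)=w^*+y+\ell(y,t)z\quad\text{satisfies}\quad g(w(y,t))=g(w^*)+t.$$

There are $\nu,\varepsilon>0$ and a neighborhood of $(0,0)$ in which the points $w=w(y,t)$ and $w'=w(y',t')$ satisfy
$$\nabla g(w)\cdot(w'-w)\ge t'-t+\nu|y'-y|^2\quad\text{whenever }|t'-t|\le\varepsilon|y'-y|.\tag{12}$$
Indeed, if $\varepsilon$ and the neighborhood are small, then $|\ell(y',t')-\ell(y,t)|$ is an arbitrarily small multiple of $|y'-y|$. By continuity, the second derivative of $g$ in the direction $w'-w$ is then at most $-2\nu|y'-y|^2$ throughout $[w,w']$. Taylor's formula gives (12).

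*Step 2: the spiral.* Identify $E$ isometrically with $\mathbb C$. Fix $r>0$ so small that all $(y,0)$ with $|y|\le2r$ lie in the interior of this neighborhood. Define
$$\theta_k=k^{1/7},\qquad y_k=r(1+\theta_k^{-1})e^{\mathrm i\theta_k},\qquad v^{[k]}=Sw^*+Sy_k,$$
and, for $k\ge2$,
$$p_k=\nabla f(v^{[k]})-\nabla f(v^{[k-1]}),\qquad t_k=\sum_{m\ge k}p_m\cdot(v^{[m+1]}-v^{[m]}).$$
As functions of $\theta\ge1$, the spiral and its image under $\nabla f$ have bounded first and second derivatives. Also, $\theta_{k+1}-\theta_k$ is comparable to $\theta_k^{-6}$, and the second derivative of $k^{1/7}$ is $O(\theta_k^{-13})$. Hence
$$|v^{[k+1]}-v^{[k]}|\le C(\theta_{k+1}-\theta_k),\qquad|p_k|\le C\theta_k^{-6},\qquad|p_{k+1}-p_k|\le C\theta_k^{-6}(\theta_{k+1}-\theta_k).$$
In particular, the series converges, and $|t_k|\le C\sum_{m\ge k}m^{-12/7}\le C\theta_k^{-5}$.

For $k\ne l$, put $\theta=\min(\theta_k,\theta_l)$, $d=|\theta_l-\theta_k|$ and
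$$R_{kl}=t_l-t_k+p_k\cdot(v^{[l]}-v^{[k]}).$$
Up to sign, $R_{kl}$ is the sum of $(p_k-p_m)\cdot(v^{[m+1]}-v^{[m]})$ over $\min(k,l)\le m<\max(k,l)$.

If $d\le\pi$, this representation and the preceding estimates give
$$|R_{kl}|\le C\theta^{-6}d^2,\qquad|t_l-t_k|\le C\theta^{-6}d,\qquad|y_l-y_k|\ge\frac{2rd}{\pi}.$$
If $d>\pi$, the definition of $R_{kl}$ and a comparison of radii give
$$|R_{kl}|\le C\theta^{-5},\qquad|t_l-t_k|\le C\theta^{-5},\qquad|y_l-y_k|\ge\frac{r\pi}{\theta(\theta+\pi)}.$$
In both cases,
$$|R_{kl}|\le C\theta^{-1}|y_l-y_k|^2,\qquad|t_l-t_k|\le C\theta^{-1}|y_l-y_k|.\tag{13}$$

*Step 3: the two sets.* For large $N$ and $k\ge N$, put $w_k=w(y_k,t_k)$, so that $Sw_k=v^{[k]}$. Let $W_1$ be the closed convex hull of these points, and let $W_2=\sigma W_1$. The points $w_k$ lie in a small closed ball about $w^*$, so both sets are compact subsets of $\mathbb D^J$.

The vector $p_k$ is $\sigma$-invariant. By (12) and (13), if $N$ is large enough, then for all $k,l\ge N$,
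$$\begin{aligned}\big(\nabla f(w_k)-\nabla f(v^{[k-1]})\big)\cdot(w_l-w_k)&=\nabla g(w_k)\cdot(w_l-w_k)+p_k\cdot(v^{[l]}-v^{[k]})\\&\ge R_{kl}+\nu|y_l-y_k|^2\ge0.\end{aligned}$$
This inequality extends from the points $w_l$ to all of $W_1$. By Lemma 2, $\pi_{W_1}(v^{[k-1]})=w_k$. By symmetry, $\pi_{W_2}(v^{[k-1]})=\sigma w_k$. Therefore
$$F(v^{[k-1]})=Sw_k=v^{[k]}\qquad(k\ge N).$$
Since $\theta_k\to\infty$ and $\theta_{k+1}-\theta_k\to0$, the cluster points form the circle $\{Sw^*+Sy:y\in E,\ |y|=r\}$. □

## 4. Applications

### 4.1. Divergences That Are Not Convex

We now show that Theorem 3 applies to divergences outside the scope of [1].

**Example 1** (Two Outcomes)**.** For $J=2$, every regular divergence satisfies (STP) in both cases. Each projection is the truncation to an interval. In the coordinate $v$ for the direct procedure, and in the coordinate $\nabla f(v)$ for the conjugated one, $F$ is a weighted mean of truncations. It is therefore a nonexpansive map of an interval. Its fixed points form an interval, and Theorem 1 applies.

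The next generator is the negative square root of the Gini–Simpson index. It shows how the scaling factor $\tau$ arises.

**Example 2** (Square Root of the Gini–Simpson Index)**.** Let $J\ge2$, $\rho(v)=\sqrt{1-|v|^2}$ and $f=-\rho$. The divergence
$$D_f(w\|v)=\frac{1-w\cdot v}{\rho(v)}-\rho(w)$$
is regular. We show that the direct case satisfies (STP) with $\tau(u,v)=\rho(v)/\rho(u)$.

For $w=v$, Inequality (5) is trivial. Otherwise, let $e\in\mathbb R^J$ be the unit vector in the direction of $w/\rho(w)-v/\rho(v)$, and put $\beta=e\cdot w$. Strict convexity of $f$ gives $e\cdot v<\beta$, and (3) says that $e\cdot x\ge\beta$. Define
$$\omega(y)=\begin{cases}1-\beta y-\sqrt{1-\beta^2}\sqrt{1-y^2},&-1<y\le\beta,\\0,&\beta\le y<1.\end{cases}$$
This function is convex and differentiable.

Let $\perp$ denote the component orthogonal to $e$. Apply the Cauchy–Schwarz inequality to $(x_\perp,\rho(x))$ and $(u_\perp,\rho(u))$. For $e\cdot x\ge\beta$, we obtain
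$$\rho(u)c(u,x)\ge1-\cos\big(\arcsin(e\cdot x)-\arcsin(e\cdot u)\big)\ge\omega(e\cdot u).$$
Equality holds at $(u,x)=(v,w)$, because $w_\perp/\rho(w)=v_\perp/\rho(v)$. Thus the functions $u\mapsto\rho(u)c(u,w)$ and $u\mapsto\omega(e\cdot u)$ have the same value and gradient at $v$. Convexity of $\omega$ and concavity of $\rho$ now give
$$\begin{aligned}\rho(u)c(u,x)&\ge c(v,w)\big[\rho(v)+\nabla\rho(v)\cdot(u-v)\big]+\rho(v)\nabla_1c(v,w)\cdot(u-v)\\&\ge\rho(u)c(v,w)+\rho(v)\nabla_1c(v,w)\cdot(u-v),\end{aligned}$$
which is (5).

This divergence is not even convex in its second argument. For $v_t=(\frac{1+t}2,\frac{1-t}2,0,\dots,0)$,
$$\frac{\partial^2}{\partial t^2}D_f(v_s\|v_t)=\frac{1+2t^2-3st}{\sqrt2\,(1-t^2)^{5/2}}.$$
This is negative at $t=0.75$ and $s=0.99$. By continuity, convexity also fails at nearby points of $\mathbb D^J$.

The last example satisfies every hypothesis of Theorem 17 of [1] except joint convexity.

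**Example 3** (The Conjugated Procedure)**.** Let $J\ge3$. Fix a unit vector $e\in T$, and for $x\in T$ put
$$q(x)=3|x|^2-4(e\cdot x)^2,\qquad p(x)=|x|^2q(x).$$
With $x=v-(\frac1J,\dots,\frac1J)$, define
$$f_0(v)=\tfrac12|x|^2+\varepsilon p(x),\qquad f(v)=f_0(v)+\gamma\sum_jv_j\log v_j,\qquad0<\gamma\le1.$$
For small $\varepsilon>0$, the divergence $D_f$ is regular. The entropy term forces the pooling minimum into $\mathbb D^J$.

Writing $q(\cdot,\cdot)$ for the symmetric bilinear form of $q$, we have
$$P(y,\zeta):=\nabla^4p(y,y,\zeta,\zeta)=4|y|^2q(\zeta)+4|\zeta|^2q(y)+16(y\cdot\zeta)q(y,\zeta).$$
On orthonormal pairs, $P\ge8$. Compactness and homogeneity therefore give
$$P(y,\zeta)\ge4|y|^2|\zeta|^2-C(y\cdot\zeta)^2.$$

Put $y=v-w$ and $\delta=\eta-\zeta$, and let $G_0$ be the Hessian of $f_0$. In the conjugated case, $Q=Q_0+\gamma Q_1$, where
$$Q_0=G_0(v)\delta\cdot\delta+2\big(G_0(v)-G_0(w)\big)\delta\cdot\zeta+\tfrac\varepsilon2P(y,\zeta),\qquad Q_1=\sum_jv_j\Big(\frac{\zeta_j}{w_j}-\frac{\eta_j}{v_j}\Big)^2.$$
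We have $G_0=I+O(\varepsilon)$ and $G_0(v)-G_0(w)=O(\varepsilon|y|)$. For small $\varepsilon$, it follows that
$$Q_0\ge\tfrac12|\delta|^2+\varepsilon|y|^2|\zeta|^2-C\varepsilon(y\cdot\zeta)^2.\tag{14}$$
Taking $\eta=0$ shows that $D_f$ is strictly convex in its second argument. So the conjugated procedure is well defined.

Since $\eta,\zeta\in T$, the constraint $\nabla_2c(v,w)\cdot\zeta=0$ reads
$$G_0(w)y\cdot\zeta=-\gamma\sum_j\frac{y_j\zeta_j}{w_j}=-\gamma\sum_jv_j\Big(\frac{\zeta_j}{w_j}-\frac{\eta_j}{v_j}\Big).$$
By the Cauchy–Schwarz inequality,
$$(y\cdot\zeta)^2\le C\varepsilon^2|y|^2|\zeta|^2+2\gamma Q_1.$$
Substituting in (14) gives $Q\ge0$ under the constraint, for all sufficiently small $\varepsilon$ and uniformly in $\gamma$. Thus (8) holds with $s=0$, and Theorem 2 gives (STP).

On the other hand, $P(e,e)=-24$. Fix $v,w$ with $v-w=te\ne0$, and take $\eta=\zeta=e$. Then $Q_0=-12\varepsilon t^2<0$, so $D_f$ is not convex when $\gamma$ is small enough.

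### 4.2. Power Divergences

For $r\in\mathbb R$, the *power divergence* with exponent $r$ is generated by $\sum_jh(v_j)$, where $h''(t)=t^{r-2}$. The exponents $0$, $1$ and $2$ give the Itakura–Saito divergence, the Kullback–Leibler divergence and half the squared Euclidean distance, respectively. The range $1\le r\le2$ is covered in [1]. For $J\ge7$ it cannot be enlarged, even if we ask only for convergence.

**Theorem 5.** *Let $J\ge7$, and consider the direct procedure for the power divergence with exponent $r$. The following are equivalent:*

1. *The iterates converge for every college and every starting point.*
2. *The iterates converge to a global minimizer of $\Phi$ for every college and every starting point.*
3. *$1\le r\le2$.*

**Proof.** The function $\kappa(t)=1/h''(t)=t^{2-r}$ is concave on $(0,\frac16)$ exactly when $1\le r\le2$. By Theorem 4, Statement 1 therefore implies Statement 3.

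If $1\le r\le2$, then $\kappa$ is positive and concave on $(0,1)$, and
$$D_f(w\|v)=\sum_j\int_0^1\frac{(1-s)(w_j-v_j)^2}{\kappa\big(v_j+s(w_j-v_j)\big)}\,ds.$$
Since $x^2/y$ is convex and nonincreasing in $y>0$, the divergence is convex. Theorem 3 gives Statement 2, which clearly implies Statement 1. □

Theorem 3 settles convergence to a global minimizer for all regular divergences. We have not characterized, for a general regular divergence, convergence to a fixed point that may fail to be optimal. We also leave open whether the bound $J\ge7$ in Theorem 5 can be lowered to $J\ge3$. By Example 1, it cannot be lowered to $J=2$.
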